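# Separation of dot-product and general attention in deep Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attention head ranks positions by a score, which in Transformers is a dot product. This work asks whether depth can compensate for that restriction. For every $k$, a binary language is constructed that is recognized by three layers of hard attention with general scores, but requires $\Omega(\log n/\log(H\log n))$ layers of $H$ dot-product heads of dimension $n^k$, where $n$ is the input length. The bound is unconditional and holds on average. It allows unmasked attention, unlimited precision and arbitrary position-wise maps, and it is tight when $H\ge\log n$. In particular, $\mathrm{UHAT}\ne\mathrm{GUHAT}$, as Hao, Angluin and Frank suspected, and the form of the score alone accounts for the difference. Scores computed by a fixed ReLU network are shown to add no power, whereas the score $\cos(xy)$ cannot be simulated at constant depth in any finite dimension. Finally, the separation is extended to softmax networks with subpolynomial Lipschitz constants.

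## 1. Introduction

We ask whether a deep network loses expressive power when its attention scores must be dot products. An attention head compares the states $z,z'$ of two positions through a score $s(z,z')$. Early attention mechanisms applied a neural network to the pair (Bahdanau et al., 2015). Transformers (Vaswani et al., 2017) instead use
$$s(z,z')=\langle\phi(z),\psi(z')\rangle,\qquad \phi(z),\psi(z')\in\mathbb R^r. \tag{1}$$

If $r$ is unconstrained, nothing is lost, because every relation function on a finite set factors in this way (Altabaa and Lafferty, 2024). For a single layer, the dimension is known to be a real constraint (Sanford et al., 2023; Amsel et al., 2024), and Brody et al. (2022) separate dot products from neural scores in graph attention. A deep network, however, need not reproduce a score in order to do its job. It can search adaptively and share partial results between positions.

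The question has a precise form for unique hard attention, where each head retrieves one position of maximal score. Hao et al. (2022), following Hahn (2020), define the class GUHAT of languages recognized with arbitrary scores and arbitrary position-wise maps. They also define a subclass UHAT, with bilinear scores and ReLU networks, and write: "We suspect, but do not prove, that this inclusion is proper." Ryvkin (2025) enlarges UHAT by allowing arbitrary position-wise maps, so that the score is the only difference between the two models. He proves that they coincide when the input embedding has finite image. We use this larger class throughout.

The lower bounds of Hahn (2020), Hao et al. (2022) and Barceló et al. (2024) apply to every score function, so they cannot separate the classes. The multi-layer bound of Chen et al. (2024) requires causal masking and bounded precision. Counting parameters does not work either: with arbitrary position-wise maps, a deeper dot-product network can hold larger tables than the network it is asked to simulate.

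Our proof plants one related pair of tokens in a random input and shows that the network responds as if the two tokens had been changed separately. The strategy is related to Rossman's (2008) lower bound for clique detection. It combines random restrictions, as used for parallel machines by Beame and Håstad (1989), with the sign-pattern counting of Alon et al. (1985). The results are as follows.

***Hard attention.*** For every $k$ there is a language recognized by three layers with general scores on which every dot-product network with $L$ layers, $H$ heads and dimension $n^k$ has accuracy at most
$$\tfrac12+(H\log n)^{CL}\,n^{-1/9}.$$
Here $C$ is an absolute constant, and the bound holds for infinitely many $n$ under a suitable input distribution. We also determine all inclusions among UHAT, GUHAT and their masked versions.

***Particular scores.*** A hard-attention head scored by a fixed piecewise linear function can be replaced by constantly many dot-product heads of constant dimension. For the score $\cos(xy)$ on real tokens, constantly many dot-product heads need depth $\Omega(\log n/\log\log n)$, whatever their dimension.

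***Softmax attention.*** There is a function computed by two softmax layers with general scores and Lipschitz constants $O(\log n)$ for which dot-product networks of dimension $n^k$ need
$$(H\Lambda\log n)^{L^2}\ge n^{\Omega(1)},$$
where $\Lambda$ bounds their Lipschitz constants and value norms.

## 2. Detecting relations with dot-product attention

This section proves the bound from which our separations follow. Logarithms are to base 2, and $n\ge4$.

**Preliminaries: hard attention.** A network with $L$ layers and $H$ heads reads a string $x_1,\dots,x_n$ over a finite alphabet. It starts from states $z_u^0=E(u,x_u)$ and computes
$$\tau_u^{\ell,h}=\operatorname*{arg\,max}_{w}\ s^{\ell,h}(z_u^{\ell-1},z_w^{\ell-1}),\qquad 
z_u^\ell=F^\ell\big(z_u^{\ell-1},z^{\ell-1}_{\tau_u^{\ell,1}},\dots,z^{\ell-1}_{\tau_u^{\ell,H}}\big).$$
Its output is a Boolean function of $z_n^L$. The state spaces and all maps are arbitrary and may depend on $n$.

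Each head breaks ties to the left or to the right. It may be masked, that is, restricted to one of $w<u$, $w\le u$, $w>u$ or $w\ge u$, and it returns a default value when no position is allowed. The network is *causal* if all heads use $w<u$ and rightmost ties. It has *dimension* $r$ if every score has the form (1), with arbitrary $\phi$ and $\psi$.

A network is in *normal form* if it has no masks, every maximizer is unique on every input, and $E$ and each $F^\ell$ return the tuple of their arguments. A state then records its position, its earlier states, and the positions and states it has retrieved.

**Lemma 1.** *Every network has an equivalent network in normal form with the same $L$ and $H$. If the original has dimension $r$, the new network has dimension $r+2$.*

*Proof.* The original states are functions of the tuples, so the original maps can be absorbed into the scores and the output. Only finitely many states occur. Hence adding $\pm\varepsilon w$ to a score, for small $\varepsilon>0$, breaks ties as required and preserves strict comparisons. These two steps are from Hao et al. (2022).

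To remove the mask $w<u$, subtract $T^{w-u+1/2}=T^{1/2-u}\,T^w$. As $T\to\infty$, this tends to zero at allowed positions and to infinity at forbidden ones. For large $T$, the original choice is therefore the unique maximizer. If all positions are forbidden, the maximizer is still unique for large $T$, and it is ignored. The other masks are handled by the exponents $\pm(w-u)\pm\frac12$. Each of the two added terms costs one dimension. ∎

**Preliminaries: planted pairs.** Let $R\subseteq[M]^2$ be nonempty. For $X=(a_1,\dots,a_N,b_1,\dots,b_N)\in[M]^{2N}$, define
$$\mathrm{Pair}_R(X)=\mathbf 1\{(a_i,b_j)\in R\text{ for some }i,j\}.$$
A *layout* writes $X$ as a string of length $n\ge2N$ in which the symbol at each position is a function of one fixed coordinate of $X$. The *direct layout* is $X$ itself, with $n=2N$. Given a layout, we regard states and outputs as functions of $X$.

For uniform $X$, the *planted input* $X^*$ is obtained by choosing $(i,j)\in[N]^2$ uniformly and replacing $(a_i,b_j)$ by a uniform element of $R$. Thus $\mathrm{Pair}_R(X^*)=1$. Write $\mu$ and $\mu_R$ for the uniform measures on $[M]^2$ and on $R$.

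**Definition 1.** A *threshold relation of dimension $d$* is a set $\{(a,b):\langle\phi(a),\psi(b)\rangle>0\}$ with $\phi,\psi:[M]\to\mathbb R^d$. The relation $R$ is *$(d,\delta)$-spread* if every such set $S$ satisfies
$$\mu_R(S)\le4\mu(S)+\delta.$$

We need two lemmas about networks with arbitrary scores. The first says that a state is typically sensitive to few coordinates. It is an analogue of the sensitivity bound for constant-depth circuits (Boppana, 1997).

**Lemma 2.** *Consider a network in normal form whose input symbols each depend on one fixed coordinate of $X\in[M]^m$, where $m\le n$. Let $X,X'$ be independent and uniform. Let $\sigma_u$ be the number of indices $k$ for which replacing $X_k$ by $X'_k$ changes $z_u^L(X)$. Then, for an absolute constant $C_1$,*
$$\mathbb E\,\sigma_u^2\le\Gamma^2,\qquad \Gamma:=(H\log n)^{C_1L}.$$

*Proof.* Since $\sigma_u\le n$, we may assume $H,L\le n$. Draw independent uniform $Y^0,Y^1\in[M]^m$ and $\omega\in\{0,1\}^m$, and set $X_k=Y_k^{\omega_k}$ and $X'_k=Y_k^{1-\omega_k}$. Condition on $Y^0,Y^1$. Every state is now a function of $\omega$, and $\sigma_u$ counts the bits whose flip changes $z_u^L$.

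A $p$-restriction independently leaves each bit free with probability $p$ and otherwise fixes it uniformly. Let $D(g)$ be the decision tree depth of a function $g$ with any range. We use three standard facts.

(a) *If $g$ is a CNF of width $k$, then after a $p$-restriction $D(g)>t$ with probability at most $(c_0pk)^t$, where $c_0\ge1$ is absolute.* This is the switching lemma (Håstad, 1986; O'Donnell, 2014, Chapter 4).

(b) *If $D(g)\le k$, then after a $p$-restriction $D(g)>t$ with probability at most $(2pk)^t$.* If the restricted tree has a path longer than $t$, a uniform completion follows its first $t$ steps with probability $2^{-t}$. But the completed input is independent of the set of free bits. So its path in the original tree contains $t$ free bits with probability at most $\binom kt p^t$.

(c) *If every indicator $\mathbf 1\{g=y\}$ has depth at most $t$, then $D(g)\le2t^2$* (cf. Blum and Impagliazzo, 1987). Every input has a certificate, meaning a conjunction of at most $t$ literals that it satisfies and that forces $g$. While $g$ is undetermined, choose two certificates for different values, both consistent with the answers so far, and query their variables. One of them conflicts with the true input's certificate at a variable not previously queried. Hence $t$ rounds suffice.

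Put $t=\lceil7\log n\rceil$. The initial states have depth at most 1. Suppose that, after the restrictions made so far, all states in layer $\ell-1$ have depth at most $t$. The event $\tau_u^{\ell,h}=w$ is a conjunction of comparisons that each involve three states, so it is a CNF of width $3t$.

Apply a restriction with parameter $1/(6c_0t)$. By (a) and (c), all the $\tau_u^{\ell,h}$ have depth at most $2t^2$, except with probability $Hn^22^{-t}$. The states in layer $\ell$ then have depth at most $t+H(2t^2+t)\le4Ht^2$. By (b), a further restriction with parameter $1/(16Ht^2)$ reduces all these depths to $t$, except with probability $n2^{-t}$.

Over all layers, the restrictions compose to a $p$-restriction with $p=(96c_0Ht^3)^{-L}$. The total failure probability is at most $L(Hn^2+n)2^{-t}\le n^{-2}$. Let $\omega$ be a uniform completion, and let $Z$ count the free bits to which $z_u^L$ is sensitive at $\omega$. Without a failure $Z\le t$, so $\mathbb EZ^2\le t^2+1$. Given $\omega$, the variable $Z$ is binomial with parameters $\sigma_u$ and $p$. Therefore
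$$p^2\,\mathbb E\sigma_u^2\le\mathbb EZ^2\le t^2+1,$$
which gives the claim. ∎

The second lemma describes when two changes to the input propagate separately. Fix a network in normal form, a layout, an input $X$, and indices $i,j$. Let $X^a$, $X^b$ and $X^{ab}$ be obtained by setting $a_i=a$, setting $b_j=b$, and doing both. Together with $X$, these are the corners of a square. Define
$$A_\ell=\{u:z_u^\ell(X^a)\ne z_u^\ell(X)\},\qquad B_\ell=\{w:z_w^\ell(X^b)\ne z_w^\ell(X)\}.$$
These sets increase with $\ell$. Write $A=A_L$ and $B=B_L$. Note that $A_\ell$ does not depend on $b$, and $B_\ell$ does not depend on $a$.

A pair $(u,w)\in A\times B$ *interacts* if $u=w$, or if one of the following holds for some layer $\ell$ and head $h$, where $\tau=\tau_u^{\ell,h}(X^a)$:

- (I) $w\in B_{\ell-1}$ and $w=\tau$.
- (II) $w\in B_{\ell-1}$ and $s^{\ell,h}\big(z_u^{\ell-1}(X^a),z_w^{\ell-1}(X^b)\big)>s^{\ell,h}\big(z_u^{\ell-1}(X^a),z_\tau^{\ell-1}(X^a)\big)$.
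- The mirror image of (I) or (II), with $(u,a,A)$ and $(w,b,B)$ exchanged.

**Lemma 3.** *If no pair interacts, then $z_v^L(X^{ab})=z_v^L(X)$ for every $v\notin A\cup B$. If some pair interacts, then there are a position $v$ and a corner $Y\in\{X,X^a,X^b\}$ such that $z_v^L(Y)$ differs from the value of $z_v^L$ at both adjacent corners.*

*Proof.* If $A\cap B\neq\emptyset$, the second statement holds with $Y=X$. So assume that $A$ and $B$ are disjoint. Let $\mathsf P_\ell$ be the assertion
$$z_v^\ell(X^{ab})=z_v^\ell(X^a)\ \text{ for all }v\notin B_\ell,\qquad 
z_v^\ell(X^{ab})=z_v^\ell(X^b)\ \text{ for all }v\notin A_\ell .$$
Then $\mathsf P_0$ holds, because each symbol depends on one coordinate.

We show that $\mathsf P_{\ell-1}$ implies $\mathsf P_\ell$ if no interaction occurs in layer $\ell$. By symmetry, it suffices to prove the first half. Take $v\notin B_\ell$. Its state in layer $\ell-1$ is the same on $X^{ab}$ as on $X^a$. Fix a head, and let $\tau$ be the position it selects for $v$ on $X^a$. We must show that on $X^{ab}$ it selects $\tau$ and finds the same state there.

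*Case $v\in A$.* Since (I) fails, $\tau\notin B_{\ell-1}$, so $\tau$ has its state from $X^a$. Competitors outside $B_{\ell-1}$ also have their states from $X^a$, and lose to $\tau$. Competitors in $B_{\ell-1}$ have their states from $X^b$, and do not outscore $\tau$ because (II) fails. Maximizers are unique, so $\tau$ is selected.

*Case $v\notin A$.* Now $z_v^\ell$ is the same on $X$, $X^a$ and $X^b$. In all three runs the head therefore selects $\tau$ and finds the same state. By $\mathsf P_{\ell-1}$, this is also the state of $\tau$ on $X^{ab}$. Every competitor has its state from $X^a$ or from $X^b$, and it lost to $\tau$ in that run. Again $\tau$ is selected.

If no pair interacts, we obtain $\mathsf P_L$, which gives the first statement.

Otherwise, let $\ell$ be the first layer with an interaction. By symmetry, suppose that $(u,w)$ satisfies (I) or (II). We know that $\mathsf P_{\ell-1}$ holds. Suppose that $z_u^\ell(X^{ab})=z_u^\ell(X^a)$. Then on $X^{ab}$ the head selects $\tau$, and both $u$ and $\tau$ have their states from $X^a$. Under (I) this is impossible, since
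$$z_\tau^{\ell-1}(X^{ab})=z_\tau^{\ell-1}(X^b)\ne z_\tau^{\ell-1}(X)=z_\tau^{\ell-1}(X^a).$$
Under (II) it is also impossible, since $w$ has its state from $X^b$ and outscores $\tau$. Hence $z_u^L(X^{ab})\ne z_u^L(X^a)$. As $u\in A$, the second statement holds with $v=u$ and $Y=X^a$. ∎

We can now prove the main bound. The dot product enters only to make each interaction a threshold relation in $(a,b)$.

**Theorem 1 (Dot-product attention misses a planted pair).** *There is an absolute constant $C$ such that the following holds. Let $R$ be $(r+3,\delta)$-spread. For any layout, the output $f$ of any network with $L$ layers, $H$ heads and dimension $r$ satisfies*
$$\Pr[f(X)\ne f(X^*)]\le(H\log n)^{CL}\,\frac nN\Big(\frac n{N^2}+\delta\Big)^{1/3}.$$

*Proof.* Pass to the normal form, of dimension $r+2$. Draw $X,i,j$ uniformly. Write $\Pr_0$ for probabilities when $(a,b)\sim\mu$, and $\Pr_1$ when $(a,b)\sim\mu_R$. Under $\Pr_1$ we have $X^{ab}=X^*$.

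Under $\Pr_0$, each corner of the square is uniform, and its two neighbors arise by independently resampling coordinates $i$ and $N+j$. By Lemma 2, a given final state changes under both resamplings with probability at most $\Gamma^2/N^2$. Lemma 3 and a union bound give
$$\Pr\nolimits_0[\text{some pair interacts}]\le\alpha:=3n\Gamma^2/N^2. \tag{2}$$
Lemma 2 also gives $\Pr_0[v\in A]\le\Gamma/N$ for each $v$. So for any integer $K\ge1$,
$$\Pr\nolimits_0[\,|A|>K\text{ or }n\in A\,]\le\frac{n\Gamma}{NK}+\frac\Gamma N, \tag{3}$$
and the same holds for $B$.

We transfer these bounds to $\Pr_1$. Call an event *simple* if, for each fixed $X,i,j$, it is a threshold relation of dimension $r+3$ in $(a,b)$. Averaging Definition 1 over $X,i,j$ shows that simple events satisfy $\Pr_1\le4\Pr_0+\delta$. The event in (3) is simple, because it does not depend on $b$. Likewise, its counterpart for $B$ is simple.

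For $k,l\le K$, let $u(a)$ be the $k$th element of $A$ and $w(b)$ the $l$th element of $B$. There are $1+4LH$ ways for this pair to interact. We claim that each is a simple event.

- The condition $u=w$ reads $\frac12-(u(a)-w(b))^2>0$, which has dimension 3.
- The equality in (I) has the same form, with $\tau(a)$ in place of $u(a)$.
- The inequality in (II) reads $\langle\phi(a),\psi(b)\rangle-\theta(a)>0$, with $\phi(a),\psi(b)\in\mathbb R^{r+2}$.

The side conditions are that $u(a)$ and $w(b)$ exist and, in (I) and (II), that $w\in B_{\ell-1}$. Each involves only $a$ or only $b$, and is imposed by setting the corresponding feature vector to zero when it fails. The mirror cases are symmetric.

By (2), each of these at most $5LHK^2$ events has probability at most $4\alpha+\delta$ under $\Pr_1$. If none occurs, and neither does the event in (3) or its counterpart, then $f(X^{ab})=f(X)$ by Lemma 3. Hence
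$$\Pr[f(X)\ne f(X^*)]\le8\Gamma\Big(\frac n{NK}+\frac1N\Big)+2\delta+5LHK^2(4\alpha+\delta).$$
Put $\xi=n/N^2+\delta$. The theorem is trivial if $\xi>1$. Otherwise take $K=\lceil\xi^{-1/3}\rceil$. The right side is then at most
$$\big(16\Gamma\,n/N+2+240\,LH\,\Gamma^2\big)\,\xi^{1/3},$$
which proves the claim. ∎

## 3. Language classes of general and dot-product attention

To apply Theorem 1, we need a sparse relation that is spread in high dimension. A random relation has this property.

**Lemma 4.** *There is an absolute constant $C_2$ such that, whenever $M\ge2$ and $C_2\log M\le\Delta\le M$, some $R\subseteq[M]^2$ has both of the following properties. Every $b$ is related to between $\Delta/2$ and $2\Delta$ elements $a$. For every $d\geq1$, the relation is $(d,\,C_2d\log M/\Delta)$-spread.*

*Proof.* Include each pair independently with probability $q=\Delta/M$. By Chernoff's bound, the degree condition fails with probability at most $2Me^{-\Delta/8}<1/2$.

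Only $d\le M/2$ needs attention, since otherwise $C_2d\log M/\Delta\ge1$. Any $m$ real polynomials of degree at most 2 in $v\le m$ variables have at most $(16em/v)^v$ sign patterns (Warren, 1968; Alon, 1995). Taking $m=M^2$ and $v=2dM$, there are at most $\exp(c\,dM\log M)$ threshold relations of dimension $d$, with $c$ absolute.

For a fixed set $S$ we have $\mathbb E\,e^{|R\cap S|}\le e^{2q|S|}$. By Markov's inequality and a union bound,
$$|R\cap S|\le2q|S|+(c+2)\,dM\log M$$
holds for every $d\le M/2$ and every threshold relation $S$ of dimension $d$, except with probability $\sum_{d\ge1}e^{-2dM\log M}<1/2$. Choose $R$ satisfying both conditions and divide by $|R|\ge qM^2/2$. ∎

For such a relation and uniform $X$, a union bound gives
$$\Pr[\mathrm{Pair}_R(X)=1]\le2N^2\Delta/M. \tag{4}$$

**Theorem 2 (Separation on a binary language).** *For every integer $k\ge1$ there is a language $\mathcal L_k\subseteq\{0,1\}^*$ with the following properties.*

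1. *It is recognized by causal networks with three layers, $8k+22$ heads and general scores.*
2. *For infinitely many $n$ there is a distribution on $\{0,1\}^n$ under which every network with $L$ layers, $H$ heads and dimension at most $n^k$ decides membership correctly with probability at most $\frac12+(H\log n)^{CL}n^{-1/9}$.*

*In particular, accuracy $2/3$ at these lengths requires $L=\Omega(\log n/\log(H\log n))$.*

*Proof.* Put $\kappa=8k+22$. For each sufficiently large integer $Q$, let
$$N=Q^7,\qquad M=Q^\kappa,\qquad \Delta=Q^{8k+7},\qquad n=2\kappa Q^8,$$
and take $R$ from Lemma 4. Divide a string of length $n$ into $2N$ segments, each consisting of $\kappa$ blocks of length $Q$. The *digit* of a block is the location in $[Q]$ of its last 1, or is 1 if the block has none. The digits of a segment name an element of $[Q]^\kappa\cong[M]$, so the string names some $X\in[M]^{2N}$. Put the string in $\mathcal L_k$ if $\mathrm{Pair}_R(X)=1$. Strings of other lengths are rejected.

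For the first property, all scores take values in $\{0,1\}$.

- In layer 1, the last position of each segment uses one head per block to find the last 1, and also inspects its own bit. It then knows the element named by its segment.
- In layer 2, the position holding $b_j$ gives score 1 exactly to positions holding some $a_i$ with $(a_i,b_j)\in R$. It raises a flag if it retrieves such a position.
- In layer 3, the final position looks for a flag and also checks its own.

For the second property, encode every digit by a block with a single 1. This is a layout. The relation is $(n^k+3,\delta)$-spread with $\delta=O_k(Q^{-7}\log Q)$. Moreover $n/N=2\kappa Q$ and $n/N^2=2\kappa Q^{-6}$. Theorem 1 gives
$$\Pr[f(X)\ne f(X^*)]\le(H\log n)^{CL}\cdot O_k(1/Q).$$
Take the equal mixture of the encodings of $X$ and $X^*$. The second always belongs to $\mathcal L_k$, and by (4) the first does so with probability at most $2/Q$. The accuracy is therefore at most
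$$\tfrac12\big(\Pr[f(X^*)=1]+\Pr[f(X)=0]+2/Q\big)\le\tfrac12+\tfrac12\Pr[f(X)\ne f(X^*)]+1/Q .$$
Since $Q=\Theta_k(n^{1/8})$, the claim follows for large $Q$. ∎

**Remark 1.** The depth bound is tight for $H\ge\log n$. The two-dimensional score $2tw-w^2$ retrieves any desired position $t$. So $\lceil\log n/\log(H+1)\rceil$ layers collect the whole input in one state, after which any function can be computed. Theorem 2 says that dot-product attention improves on this procedure by at most a constant factor in depth.

**Remark 2.** The language must depend on $k$. Over a fixed alphabet, a network with constant $L$ and $H$ has $n^{O(1)}$ possible states. The finite factorization lemma of Altabaa and Lafferty (2024) states that any function on $\mathcal Z\times\mathcal Z$, with $\mathcal Z$ finite, has the form (1) with $r\le|\mathcal Z|$. Every such network therefore has some polynomial dimension.

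In the direct layout, we can determine the necessary dimension almost exactly.

**Corollary 1.** *Fix integers $k\ge3$, $L\ge2$ and $H\ge1$. For large $N$, take $R$ from Lemma 4 with $M=N^k$ and $\Delta=N^{k-2}/16$. The least dimension in which $L$ layers and $H$ heads compute $\mathrm{Pair}_R$ in the direct layout lies between $\Delta/(\log n)^{O(1)}$ and $4\Delta+2$.*

*Proof.* By (4), a correct network has $\Pr[f(X)\ne f(X^*)]\ge7/8$. Theorem 1 then gives
$$\frac2N+\frac{C_2(r+3)\log M}{\Delta}\ge(\log n)^{-O(1)},$$
which is the lower bound. For the upper bound, let $b_j$ give score $-1$ to the second half of the input and score $-\prod_{a:(a,b_j)\in R}(a_i-a)^2$ to $a_i$. The latter is a polynomial of degree at most $4\Delta$ in $a_i$, so the head has dimension at most $4\Delta+2$. It retrieves a related element whenever one exists. A second layer collects the flags. ∎

We now turn to the classes themselves, following Ryvkin (2025). A language is in GUHAT if it is recognized at every length with bounded $L$ and $H$. It is in UHAT if, in addition, the networks are unmasked and have bounded dimension. The classes MGUHAT and MUHAT are the versions with causal networks. Allowing one network per length changes nothing, since the embedding may record $n$.

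By Lemma 1, UHAT contains the class of the same name in Hao et al. (2022). Their end-of-sequence symbol is one more constant position in the layout and does not affect the proof of Theorem 2. The next corollary therefore proves their conjecture. It also compares UHAT with MUHAT, between which Ryvkin notes that no inclusion was known.

**Corollary 2.** *We have*
$$\mathrm{MUHAT}\subsetneq\mathrm{UHAT}\subsetneq\mathrm{GUHAT},\qquad \mathrm{MUHAT}\subsetneq\mathrm{MGUHAT}\subsetneq\mathrm{GUHAT},$$
*and* UHAT *and* MGUHAT *are incomparable.*

*Proof.* The inclusions follow from the definitions and Lemma 1. Theorem 2 gives a language in $\mathrm{MGUHAT}\setminus\mathrm{UHAT}$. It remains to find one in $\mathrm{UHAT}\setminus\mathrm{MGUHAT}$. We use the parity of the last $m=\lfloor\frac12\log n\rfloor$ bits.

Label $m2^m\le n$ positions by the pairs $(c,j)$ with $0\le c<2^m$ and $j\in[m]$. Give the others $c=-1$ and no flag. Position $(c,j)$ retrieves bit $j$ of the suffix and raises a flag if it differs from bit $j$ of $c$. Using the score $\mathrm{flag}_w-2(c_u-c_w)^2$, it then learns whether $c$ equals the suffix. The final position retrieves the correct $c$ and outputs its parity. So the language is in UHAT.

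In a causal network, fixing the first $n-m$ bits fixes all states at those positions. Each remaining position can then attend within the suffix alone, and compare the winner with the fixed states inside its update map. This gives a network on $m$ positions, with the same $L$ and $H$, that computes parity. Lemmas 1 and 2, with $M=2$, imply $m/2\le(H\log m)^{C_1L}$. This is false for large $m$. ∎

## 4. Piecewise linear and periodic scores

The score in Theorem 2 comes from a random relation. We now consider concrete scores. The first result covers any fixed ReLU network applied to a query and a key, as well as the negative $\ell_1$ distance.

**Theorem 3 (Piecewise linear scores reduce to dot products).** *Let $g:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be continuous and piecewise affine with finitely many pieces. A hard-attention head with score $g(\phi(z),\psi(z'))$ can be replaced by $P$ dot-product heads of dimension $r$ in the same layer, where $P$ and $r$ depend only on $g$.*

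*Proof.* We may assume that states record their positions and, by symmetry, that ties go to the right. Such a function $g$ is a finite maximum of finite minima of affine functions (Ovchinnikov, 2002). The score therefore equals $\max_{k\le P}m_k(z,z')$, where
$$m_k(z,z')=\min_{l\le r}\big(\alpha_{kl}(z)+\beta_{kl}(z')\big).$$
Choose $\varepsilon>0$ so small that adding $\varepsilon w$ preserves all strict comparisons of each $m_k$ on the finitely many states that occur. Give head $k$ the original mask and the score
$$-\sum_{l\le r}e^{-T\alpha_{kl}(z_u)}\;e^{-T(\beta_{kl}(z_w)+\varepsilon w)}.$$
This is a dot product of dimension $r$. The sum lies between $1$ and $r$ times $e^{-T(m_k+\varepsilon w)}$. For large $T$, head $k$ therefore selects the rightmost maximizer of $m_k$.

Let $w^*$ be the choice of the original head, and let $k$ attain the maximum at $w^*$. Then $w^*$ maximizes $m_k$, and every maximizer of $m_k$ maximizes the original score. So head $k$ selects $w^*$. The update map recovers it by comparing the $P$ candidates. ∎

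A periodic score behaves differently. For real tokens $x_1,\dots,x_N,y_1,\dots,y_N$ and $n=2N$, let
$$G_N=\mathbf 1\big\{\cos(x_iy_j)\ge\cos(2\pi/N^3)\text{ for some }i,j\big\}.$$
Two layers with one head compute $G_N$ on all real inputs. The first uses the score $\cos(xy)$, lowered by 3 on keys in the second half, and the second collects flags.

**Theorem 4 (No finite dimension replaces a periodic score).** *There is an absolute constant $c>0$ such that, for all large $N$ and every $r$, some finite set $\Sigma\subset\mathbb R$ has the following property. Every network of dimension $r$ that computes $G_N$ on $\Sigma^{2N}$ has $L\ge c\log n/\log(H\log n)$.*

*Proof.* Fix $N$ and $r$, and let $M$ be a large prime. Put $\Sigma=\{a\sqrt{2\pi/M}:a\in[M]\}$. Then $G_N=\mathrm{Pair}_R$, where $R=\{(a,b):ab\bmod M\in I\}$ and $I$ consists of the residues of the integers in $[-M/N^3,M/N^3]$.

For $t\not\equiv0\pmod M$, the matrix $(e^{2\pi\mathrm i\,tab/M})_{a,b}$ has operator norm $\sqrt M$. The normalized Fourier coefficients of an interval have absolute sum $O(\log M)$. Expanding $\mathbf 1_I$ therefore gives, for all $U,V\subseteq[M]$,
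$$|R\cap(U\times V)|=\frac{|I|}M|U||V|+O(M^{3/2}\log M).$$
Hence, as $M\to\infty$, we have $\mu(R)\to2/N^3$, and $\mu_R-\mu\to0$ uniformly on rectangles.

Alon et al. (2005) prove that any two finite multisets in $\mathbb R^d$ have submultisets, each of relative size at least $2^{-d-1}$, between which the inner products are all nonnegative or all negative. Apply this to $-\phi$ and $\psi$ for a threshold relation $S$ of dimension $d=r+3$. It splits any rectangle into at most three rectangles, one of which has relative measure at least $4^{-d-1}$ and lies inside or outside $S$.

Repeat on the unresolved rectangles until their total measure is at most $1/(2N)$. This covers $S$ by disjoint rectangles of total measure at most $\mu(S)+1/(2N)$, and their number is bounded in terms of $r$ and $N$ alone. So $R$ is $(r+3,1/N)$-spread for large $M$.

For large $M$ we also have $\Pr[\mathrm{Pair}_R(X)=1]\le3/N$. Theorem 1 now gives
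$$1-3/N\le2(H\log n)^{CL}(3/N)^{1/3},$$
and the result follows. ∎

## 5. Application: Softmax attention

Theorem 1 tolerates many heads, which lets us transfer it to softmax attention by sampling. A *softmax network* has states in Euclidean spaces of any dimension and an arbitrary input embedding. Its layers compute
$$o_u^{h}=\frac{\sum_w e^{s^h(z_u,z_w)}\,v^h(z_w)}{\sum_we^{s^h(z_u,z_w)}},\qquad z_u\leftarrow F(z_u,o_u^1,\dots,o_u^H),$$
with maps that may depend on the layer. Masks are allowed, and an empty average is zero.

For $\Lambda\ge1$, the network is *$\Lambda$-regular* if $\|v^h\|\le\Lambda$ and all the maps $s^h$, $v^h$ and $F$ are $\Lambda$-Lipschitz. Here the norm of a tuple of vectors is the largest of their Euclidean norms. The network *computes* a Boolean function if the first coordinate of $z_n^L$ is always within $1/4$ of it.

**Theorem 5 (Separation for softmax attention).** *There is an absolute constant $c>0$ such that, for every integer $k\ge1$ and all large $N$, some relation $R$ on $[N^{k+4}]$ has the following properties in the direct layout.*

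1. *An $O(\log n)$-regular softmax network with general scores, two layers and one head computes $\mathrm{Pair}_R$.*
2. *Every $\Lambda$-regular softmax network with dot-product scores of dimension at most $n^k$ that computes $\mathrm{Pair}_R$ satisfies $(H\Lambda\log n)^{L^2}\ge n^c$.*

*Proof.* Take $R$ from Lemma 4 with $M=N^{k+4}$ and $\Delta=N^{k+2}/16$. For large $N$ it is $(n^k+4,1/N)$-spread. By (4), $\Pr[\mathrm{Pair}_R(X)=1]\le1/8$.

For the first property, embed $(u,x_u)$ by its binary code and put $\beta=\ln(4n)$. In layer 1, the score is $2\beta$ if $w\le N<u$ and $(x_w,x_u)\in R$, is $\beta$ if $w=u$, and is 0 otherwise. The value is $\mathbf 1\{w\le N\}$. For $u>N$, we get $o_u\ge3/4$ if $x_u$ has a related element in the first half, and $o_u\le1/4$ otherwise. Clipping $2o_u-\frac12$ to $[0,1]$ and multiplying by $\mathbf 1\{u>N\}$ gives an exact flag.

Layer 2 uses the score $\beta\cdot\mathrm{flag}_w$ and the value $\mathrm{flag}_w$. Its output is 0 if there is no flag, and lies in $[4/5,1]$ otherwise. Distinct binary codes are at distance at least 1. So each real function of the codes used here extends to the whole space, within the same bounds, with Lipschitz constant $O(\log n)$.

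For the second property, set
$$\eta=\tfrac18(3\Lambda^3)^{-L},\qquad T=\lceil8\Lambda^2\eta^{-2}\ln(32nLH)\rceil.$$
We build a random hard-attention network with states $(u,\tilde z_u)$. Replace each softmax head by $T$ hard heads with scores $s^h(\tilde z_u,\tilde z_w)+\gamma_w$. The $\gamma_w$ are standard Gumbel variables, drawn independently for every position, hard head and layer. This adds one dimension. Replace $o_u^h$ by the mean of the $T$ retrieved values.

Condition on the earlier layers and fix $u$ and $h$. By the Gumbel-max identity (Yellott, 1977), the retrieved positions are independent samples from the softmax distribution defined by $\tilde z$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) states that the mean of $T$ independent centered vectors of norm at most $2\Lambda$ has norm exceeding $\eta$ with probability at most $2\exp(-T\eta^2/(8\Lambda^2))$. So on any fixed input, with probability at least $15/16$, all $nLH$ sampling errors are at most $\eta$.

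On this event, let $e_\ell=\max_u\|\tilde z_u^\ell-z_u^\ell\|$, so that $e_0=0$. The scores in layer $\ell$ differ by at most $\Lambda e_{\ell-1}$. The softmax weights therefore differ by at most $2\Lambda e_{\ell-1}$ in $\ell_1$, and the exact averages by at most $3\Lambda^2e_{\ell-1}$. Thus
$$e_\ell\le\Lambda(3\Lambda^2e_{\ell-1}+\eta),\qquad\text{and hence}\qquad e_L\le\eta(3\Lambda^3)^L=\tfrac18.$$
Thresholding the output at $1/2$ gives the correct answer.

By averaging, we can fix the Gumbel variables so that the error probabilities on $X$ and on $X^*$ sum to at most $1/8$. The resulting network $f$ has $HT$ heads and dimension $n^k+1$, and $\Pr[f(X)\ne f(X^*)]\ge3/4$. Theorem 1 yields
$$\tfrac34\le2(HT\log n)^{CL}(3/N)^{1/3}.$$
Since $HT\log n\le(H\Lambda\log n)^{O(L)}$, the claim follows. ∎

At constant depth, a dot-product network of dimension $n^k$ thus needs $H\Lambda\ge n^{\Omega(1)}$, however wide its states and feedforward maps are.

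## 6. Discussion

The dot product limits what a deep attention network can compute, even when every other component is unrestricted. On a random input, changing one token affects few states. To notice that two changed tokens are related, the network must bring their effects together through an attention comparison. With dot-product scores, each such comparison is a threshold relation, and some relations cannot be singled out by a small number of these.

Three questions remain. First, the relation behind Theorem 2 is chosen at random, and the explicit example in Theorem 4 uses a growing alphabet. We do not have an explicit separating language over a fixed alphabet. Second, with a constant number of heads, a factor of $\log\log n$ separates our upper and lower bounds on depth. Third, Theorem 5 does not cover softmax networks with arbitrary polynomial Lipschitz constants, or average-hard attention. These models can compute parity, so the sensitivity bound fails for them and another method is needed.
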